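# Boosted Lasso Selects Models That the Lasso Cannot

Claude

*Autonomous unpublished manuscript*

**Summary.**
The Boosted Lasso (BLasso) of Zhao and Yu moves coefficients in steps of a fixed size $\epsilon$ and was designed to approximate the Lasso path. We ask whether it also inherits the limits of the Lasso as a model selector. For any step size suitably placed between the noise level and the smallest coefficient, it does not. On well conditioned designs and for generic coefficients, BLasso stops at the true model under a condition much weaker than the irrepresentable condition: the number $s$ of true predictors is replaced by minus the log determinant of their correlation matrix. This condition is sharp up to constants. We then consider random designs with $p$ predictors, where the Lasso needs $2s\log p$ observations. For the normalized Gaussian design and coefficients of equal size, $2s\max\{\log s,\log(p/s)\}$ observations suffice for BLasso. When the true predictors are orthonormal and numerous, we find the exact threshold. It is one quarter of the Lasso's for typical coefficients, and $0.3661\ldots$ times the Lasso's for the worst ones.

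**Keywords:** Backward Step; Boosting; Irrepresentable Condition; Lasso; Rounding; Sign Consistency.

## 1. Introduction

The Lasso (Tibshirani, 1996) is often used to decide which predictors belong in a model, and its limits in this role are known precisely. To recover the signs of the coefficients it needs the irrepresentable condition (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006). With independent Gaussian predictors it needs $2s\log(p-s)$ observations, however small the noise is (Wainwright, 2009). Forward greedy selection is governed by a condition of the same type (Tropp, 2004).

BLasso (Zhao and Yu, 2004) adds a backward step to Forward Stagewise Fitting. Its iterates lie on the lattice $\epsilon\mathbb Z^p$, and its path converges to the Lasso path as $\epsilon\to0$. In that analysis, as in later work on stagewise methods (Hastie et al., 2007; Tibshirani, 2015; Freund et al., 2017), the step size controls optimization error and shrinkage. The work closest to our question is Zhao and Yu (2007), who observed in simulations that a discrete step gives additional sparsity. We know of no theorem on which models BLasso selects.

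One might expect that an approximation to the Lasso selects the same models when the step is small. We show that this is false, by a margin that does not shrink with $\epsilon$ as long as $\epsilon$ stays above the noise level. The Lasso leaves a residual correlation of exactly $\pm\lambda$ with every true predictor, and these biases can add up along a false predictor. In BLasso the same correlations are spread over an interval of length $\epsilon$, and a false predictor must reach the top of that interval to enter. Near the end of the path the correlations behave like rounding errors, and they largely cancel.

Other ways around the irrepresentable condition are known. One can threshold or refit the Lasso (Meinshausen and Yu, 2009; Javanmard and Montanari, 2013), split variables (Huang et al., 2017), or combine forward and backward selection with full refitting (Zhang, 2011). Some of these need weaker conditions than ours, and we do not claim that BLasso improves on them. Our results show that the sharp limits for the Lasso path are already passed by an unmodified algorithm that was built to trace that path.

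Section 2 reviews the Lasso and BLasso. Section 3 shows that the backward step keeps all iterates sparse. Section 4 treats fixed designs and Section 5 treats random designs. Section 6 discusses what remains open. Proofs are in the Appendix.

## 2. The Lasso and Boosted Lasso

### 2.1. Model selection by the Lasso

Let $Y=X\beta^*+w$, where $X$ is $n\times p$ with columns $X_j$ of unit length, $p\ge3$, and $w\sim N(0,\sigma^2I)$. Let $S$ be the support of $\beta^*$ and $s=|S|$. We call the predictors in $S$ *true* and the others *false*. An estimate *has the right signs* if its sign vector, including the zeros, equals that of $\beta^*$. We write $\|\cdot\|$ for the Euclidean and operator norms, and

$$L(\beta)=\tfrac12\|Y-X\beta\|^2,\qquad \Gamma(\beta;\lambda)=L(\beta)+\lambda\|\beta\|_1,\qquad \rho=\rho(\beta)=X^T(Y-X\beta).$$

Let $P$ be the projection onto the span of $X_S$, and put

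$$H=X_S^TX_S,\quad A=H^{-1}X_S^TX_{S^c},\quad b=H^{-1}X_S^TY,\quad \zeta=X_{S^c}^T(I-P)w .$$

The column $a_j$ of $A$ regresses the false predictor $j$ on the true ones, and $b$ is the least squares estimate in the true model. For every $\beta$,

$$\rho_S=H(b-\beta_S-A\beta_{S^c}),\qquad \rho_{S^c}=A^T\rho_S-X_{S^c}^T(I-P)X_{S^c}\beta_{S^c}+\zeta. \tag{1}$$

A minimizer of $\Gamma(\cdot\,;\lambda)$ with the right signs has $\rho_S=\lambda\,\mathrm{sign}(\beta_S^*)$, and so

$$\|\lambda A^T\mathrm{sign}(\beta_S^*)+\zeta\|_\infty\le\lambda. \tag{2}$$

If $|a_j^T\mathrm{sign}(\beta^*_S)|>1$ for some $j$, then with probability at least $1/2$ inequality (2) fails for all $\lambda>0$. This is the necessity of the irrepresentable condition.

### 2.2. Boosted Lasso

We use BLasso for squared loss with tolerance $\xi=0$. Moving $\beta_j$ by $\pm\epsilon$ changes $L$ by $\mp\epsilon\rho_j+\epsilon^2/2$, so the algorithm takes the following form. Ties may be broken in any way.

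*Step 1 (initialization).* Set $\beta^0=0$, $\lambda^0=\infty$ and $t=0$.

*Step 2 (backward or forward step).* Let $\rho=\rho(\beta^t)$. Among the $j$ with $\beta^t_j\neq0$, find one that minimizes $\mathrm{sign}(\beta^t_j)\rho_j$. If this value is below $\lambda^t-\epsilon/2$, move $\beta_j$ by $\epsilon$ towards zero and set $\lambda^{t+1}=\lambda^t$. Otherwise, choose $j$ to maximize $|\rho_j|$, add $\epsilon\,\mathrm{sign}(\rho_j)$ to $\beta_j$, and set $\lambda^{t+1}=\min\{\lambda^t,\|\rho\|_\infty-\epsilon/2\}$.

*Step 3 (iteration).* Increase $t$ and return to Step 2, unless $\lambda^t\le0$.

As in the convergence theorem of Zhao and Yu (2004), the **BLasso path** consists of the iterates held just before $\lambda$ is lowered. For $\lambda\ge0$ we set

$$\hat\beta(\lambda)=\beta^t\quad\text{where}\quad\lambda^{t+1}\le\lambda<\lambda^t .$$

Thus $\hat\beta(0)$ is the model at which no step reduces the loss and the algorithm stops.

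**Lemma 1.**

(a) *If $\lambda^{t+1}>0$, then $\Gamma(\beta^{t+1};\lambda^{t+1})\le\Gamma(\beta^t;\lambda^{t+1})$.*

(b) *$\hat\beta(\lambda)$ exists for all $\lambda>0$. It exists for $\lambda=0$ if the iterates are bounded.*

(c) *Put $\theta=\lambda/\epsilon+1/2$. At $\beta=\hat\beta(\lambda)$,*

$$\|\rho\|_\infty\le\theta\epsilon,\qquad \mathrm{sign}(\beta_j)\rho_j>(\theta-1)\epsilon\quad\text{whenever }\beta_j\ne0. \tag{3}$$

## 3. The Backward Step and Sparsity

Condition (3) does not force sparsity when $\lambda<\epsilon/2$, and this is the part of the path that matters most to us. We therefore use the order of the steps. BLasso goes forward only when no backward step helps. So the model can grow only when every false predictor in it is still well correlated with the residual, and this cannot be true of many false predictors at once.

The next lemma makes this precise. Counting false predictors through sparse eigenvalues follows Zhang and Huang (2008). The additional work is to control the iterates between two points of the path, where (3) can fail.

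**Lemma 2.** *Let $m\ge1$ be an integer and $0\le\delta,\nu\le1/10$. Suppose that*

- *$\|X_U^TX_U-I\|\le\delta$ for all $U\supset S$ with $|U|\le s+2m$;*
- *$\|X_F^TX_S\|\le\tau$ for all $F\subset S^c$ with $|F|\le m$;*
- *$\|\zeta\|_\infty\le\nu\epsilon$.*

*Suppose also that*

$$\tau K\sqrt{s+2m}<(1-2\delta-2\nu)\sqrt m,\qquad K=\frac1{1-\delta}\Big(1+2\nu+\frac{2(\sqrt{2\delta}+\delta)}{1-\delta}\Big). \tag{4}$$

*Then BLasso stops, and no iterate contains more than $m$ false predictors. Moreover, at $\hat\beta(\lambda)$ the integer vector $z=\hat\beta(\lambda)_{S^c}/\epsilon$ satisfies*

$$(Az)^T\rho_S/\epsilon\ \ge\ (1-\delta)\|z\|^2+(\theta-1-\nu)\|z\|_1. \tag{5}$$

By (5), false predictors survive only if the correlations $\rho_S$ line up with them.

## 4. Selection without the Irrepresentable Condition

For a fixed design, define

$$\delta=\max_{U\supset S,\ |U|\le3s}\|X_U^TX_U-I\|,\qquad \kappa_k=\max_{F\subset S^c,\ |F|\le k}\|A_F\|,\qquad D=-\log\det H .$$

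Here $\kappa_1=\max_j\|a_j\|$. We have $D\ge0$, with equality when the true predictors are orthogonal. In terms of $\kappa_1$, the best possible sufficient condition for irrepresentability is $\kappa_1^2s<1$. For BLasso, $D$ takes the place of $s$. We call $b/\epsilon$ modulo $\mathbb Z^s$ the vector of *phases*.

**Theorem 1.** *Suppose that*

$$\delta\le\tfrac1{10},\qquad \kappa_1^2D\le\tfrac14,\qquad \kappa_s^2\log p\le\tfrac18. \tag{6}$$

*There is a closed set $B\subset\mathbb R^s/\mathbb Z^s$ of measure at most $8/p$, depending only on $X^TX$ and $S$, with the following property. If $\|\zeta\|_\infty\le\epsilon/10$ and $b/\epsilon\notin B$, then BLasso stops, $\hat\beta(0)$ contains no false predictor, and*

$$\|\hat\beta(0)_S-b\|_\infty\le\epsilon\big(\tfrac12+\delta\sqrt{D+\log p}\big).$$

We say that $\beta^*$ has *uniform phases* if it is independent of $w$ and $\beta_S^*/\epsilon$ is uniform modulo $\mathbb Z^s$. For example, start from any coefficients, with any signs, and perturb them independently and uniformly over intervals of length $\epsilon$.

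**Corollary 1.** *Assume (6), uniform phases, and*

$$\epsilon\ge20\sigma\sqrt{\log p},\qquad \min_{j\in S}|\beta_j^*|\ge\epsilon\big(1+\delta\sqrt{D+\log p}\big).$$

*Then $\hat\beta(0)$ has the right signs with probability at least $1-10/p$.*

No choice of $\lambda$ is involved, and $p$ may exceed $n$. As an example, take orthonormal true predictors with positive coefficients. Let one false predictor have $a_j=\kappa\mathbf 1/\sqrt s$, and let the others be orthogonal to everything. The Lasso fails once $\kappa>1/\sqrt s$. BLasso succeeds up to $\kappa=1/(10\sqrt{\log p})$, where the irrepresentable condition is violated by a factor of order $\sqrt{s/\log p}$.

In general, $\kappa_s\le\delta/(1-\delta)$. Since $H$ has trace $s$, its eigenvalues $\mu_i$ give $D=\sum_i(\mu_i-1-\log\mu_i)\le\delta^2s$ when $\delta\le1/10$. Hence (6) follows from the restricted isometry condition

$$\delta\le\tfrac1{10}\min\{s^{-1/4},(\log p)^{-1/2}\}, \tag{7}$$

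and then coefficients of order $\sigma\sqrt{\log p}$ are large enough. By the example, the Lasso needs $\delta=O(s^{-1/2})$.

The randomness can be moved from the coefficients to the step size. Fix $X^TX$ satisfying (6), and fix $\beta^*$ with rationally independent nonzero entries. Draw $1/\epsilon$ uniformly from $[T,2T]$, and let $T\to\infty$ with $\sigma T\to0$. By the Kronecker–Weyl theorem the phases become uniform. Since $B$ is closed, the probability of the right signs has lower limit at least $1-8/p$.

Some exceptional phases cannot be avoided. In the example, let all phases equal $1/2$ and let $\kappa\sqrt s\ge4$. The right signs would give $\rho_i\ge\theta\epsilon/3$ on $S$, and then the false predictor would violate (3).

That rounding errors are uniformly distributed is classical (Bennett, 1948). It is also known that the Lasso needs only a bound on $\|a_j\|$ when the true signs are random (Candès and Plan, 2009). BLasso obtains such cancellation for every sign pattern. However, its rounding errors are not uniform. On average $e^D$ lattice points satisfy (3) on $S$ at $\lambda=0$, and the history of the run decides which one is reached. The next theorem shows that this effect is real.

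**Theorem 2.** *There are an absolute constant $C$ and three sequences of designs, each with $p\to\infty$ and $\delta\le1/10$, that satisfy respectively*

(a) *$\kappa_1^2D\le C$ and $\kappa_s^2\log p\to0$;*

(b) *$D=0$ and $\kappa_s^2\log p\le20$;*

(c) *$p=s+1$ and $\delta\le4s^{-1/6}$,*

*and have the following property. If $\beta^*$ has uniform phases, $\beta_j^*\ge2\epsilon$ on $S$ and $\epsilon\ge20\sigma\sqrt{\log p}$, then with probability tending to one no point of the BLasso path has the right signs.*

So the last two conditions in (6) are sharp up to constants. The exponent $1/4$ in (7) cannot be lowered below $1/6$.

## 5. Sample Size Thresholds for Random Designs

In this section the false predictors are independent and uniform on the unit sphere of $\mathbb R^n$, which is the law of a normalized Gaussian vector. They are independent of $X_S$, and $w$ is independent of $X$. The coefficients are deterministic. We consider sequences of problems with $n>s$ and

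$$s/\log p\to\infty,\qquad p/s\to\infty,\qquad \sigma\sqrt{\log p}/\epsilon\to0,\qquad \min_{j\in S}|\beta_j^*|\ge5\epsilon. \tag{8}$$

Fix $\eta\in(0,1)$. In both models below, if $n\le2(1-\eta)s\log p$, then with probability tending to one no Lasso solution with $\lambda>0$ has the right signs. This is the threshold of Wainwright (2009). The Appendix repeats his short argument for our normalization.

### 5.1. The Gaussian design

**Theorem 3.** *Let all $p$ predictors be independent and uniform on the sphere. Assume (8), and let the nonzero coefficients have equal absolute values. If*

$$n\ge2(1+\eta)\,s\max\{\log s,\ \log(p/s)\},$$

*then there is a deterministic $\lambda\in[0,\epsilon)$ such that $\hat\beta(\lambda)$ has the right signs with probability tending to one.*

The Lasso needs the sum of the two logarithms, and BLasso needs at most the larger one. At $s=\sqrt p$ the sample size is halved. For $s\le\sqrt p$, BLasso reaches $2s\log(p/s)$, the threshold for $L_1$ recovery without any noise (Donoho and Tanner, 2009). The step size does not have to divide the common value of the coefficients.

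### 5.2. The exact threshold for orthonormal true predictors

For $\theta\ge1/2$, let $e_\theta(u)$ be the number in $(\theta-1,\theta]$ that is congruent to $u$ modulo $1$. For a probability measure $\pi$ on $\mathbb R/\mathbb Z$, define

$$f_\pi(\theta)=\int e_\theta(u)^2\,d\pi(u),\qquad R(\pi)=\inf_{\theta\ge1/2}\frac{f_\pi(\theta)}{\theta^2}.$$

The ratio compares the mean square of the correlations on $S$ with the square of the entry level in (3). For the Lasso this ratio is always $1$.

**Lemma 3.** *If $\pi$ is uniform, then $R(\pi)=1/4$, attained at $\theta=2/3$, that is, at $\lambda=\epsilon/6$. In general,*

$$\max_\pi R(\pi)=R^*=\frac1{c^*+5/3}=0.3661\ldots,$$

*where $c^*=1.0647\ldots$ is the positive solution of $c=\coth(c+2/3)$.*

**Theorem 4.** *Let $X_S$ be fixed with orthonormal columns, and assume (8). Suppose that the empirical distribution of $|\beta_j^*|/\epsilon$ modulo $1$, $j\in S$, converges weakly to $\pi$. The probability that some point of the BLasso path has the right signs*

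(a) *tends to one if $n\ge2s\max\{(R(\pi)+\eta)\log p,\ (1+\eta)\log(p/s)\}$;*

(b) *tends to zero if $n\le2(R(\pi)-\eta)\,s\log p$.*

Thus $2R(\pi)s\log p$ is the exact threshold whenever $R(\pi)>0$ and $s\ge p^{1-R(\pi)}$. For equidistributed phases and $s\ge p^{3/4}$ it equals $\frac12s\log p$. Every sequence of phase distributions has a convergent subsequence. So part (a) holds with $R^*$ in place of $R(\pi)$ for *all* coefficient vectors and step sizes that satisfy (8).

## 6. Discussion and Concluding Remarks

Our results agree with the convergence of BLasso to the Lasso. That theorem fixes the data and sends $\epsilon$ below the noise level. Here $\epsilon$ may be arbitrarily small compared with the coefficients, but it stays above the noise. The gain occurs where $\lambda$ is at most a few multiples of $\epsilon$. For model selection, it is therefore a mistake to make the step as small as computation allows.

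Three questions remain open. The best exponent in (7) lies between $1/6$ and $1/4$. We have not shown that the term $\log(p/s)$ in Theorem 4(a) is necessary. Finally, we expect Theorem 4 to hold for the full Gaussian design, but have not proved it. There $D$ is of order $s^2/n$, which is too large for our count of lattice points, and a proof may have to follow the trajectory itself.

The main findings are the following.

(a) For generic coefficients, BLasso stops at the true model under (6). This condition allows large violations of the irrepresentable condition, and its two correlation bounds are sharp up to constants.

(b) For Gaussian designs, coefficients of equal size and $s=p^\alpha$ with $0<\alpha<1$, BLasso succeeds strictly below the sharp threshold of the Lasso.

(c) For orthonormal true predictors and large $s$, the exact ratio of the two thresholds is $R(\pi)$. It is $1/4$ for typical coefficients and never exceeds $0.3662$.

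## A. Appendix: Proofs

By rescaling $Y$, we take $\epsilon=1$ throughout, so that $\theta=\lambda+1/2$. We often use that $\|z\|_1\le\|z\|^2$ for integer vectors, and that

$$\sum_{z\in\mathbb Z^{p-s},\,z\ne0}p^{-2\|z\|^2}\le(1+3p^{-2})^p-1\le6/p. \tag{9}$$

PROOF. (Lemma 1)

(a) A backward step strictly lowers $\Gamma$. A forward step lowers $L$ by $\|\rho\|_\infty-1/2\ge\lambda^{t+1}$ and raises $\|\beta\|_1$ by at most $1$.

(b) Suppose that $\lambda^t>\lambda\ge0$ for all $t$. By (a), $\Gamma(\beta^t;\lambda^t)\le L(0)$ for $t\ge1$, so the iterates are bounded if $\lambda>0$. Bounded iterates take finitely many values. Then $\lambda^t$ is eventually constant, and after that some iterate recurs. Along this cycle $\Gamma$ is constant, so all its steps are forward steps. Each of them strictly lowers $L$, a contradiction.

(c) The step from $\beta^t=\hat\beta(\lambda)$ lowers $\lambda^t$. So it is a forward step, and $\|\rho\|_\infty=\lambda^{t+1}+1/2\le\theta$. No backward step was available, so $\mathrm{sign}(\beta_j)\rho_j\ge\lambda^t-1/2>\theta-1$ whenever $\beta_j\neq0$. ∎

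PROOF. (Lemma 2)

Suppose that some iterate has more than $m$ false predictors. Let $t$ be the first time that a forward step is taken from an iterate with exactly $m$. All earlier iterates have at most $m$. Put $\beta=\beta^t$ and $\lambda=\lambda^t\in(0,\infty)$. Let $\beta^\circ=\hat\beta(\lambda)$, which is an earlier iterate, and let $\rho^\circ=\rho(\beta^\circ)$. By Lemma 1(a), $\Gamma(\beta;\lambda)\le\Gamma(\beta^\circ;\lambda)$.

Let $U$ be the union of $S$ and the supports of $\beta$ and $\beta^\circ$. Put $G=X_U^TX_U$ and $h=(\beta-\beta^\circ)_U$. For $j\in U$ and integer $x$, define

$$\phi_j(x)=\tfrac12x^2-x\rho_j^\circ+\lambda(|\beta_j^\circ+x|-|\beta_j^\circ|).$$

By (3), $\rho_j^\circ$ is within $1/2$ of a subgradient of $\lambda|\cdot|$ at $\beta_j^\circ$. Hence $\phi_j(x)\ge\frac12(x^2-|x|)\ge0$. The change in $\Gamma$ equals $\sum_j\phi_j(h_j)+\frac12h^T(G-I)h$, so

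$$\sum_j\phi_j(h_j)\le\tfrac12\delta\|h\|^2. \tag{10}$$

It follows that $(1-\delta)\|h\|^2\le\|h\|_1$. Since $2\theta\ge1$, we get $\|h\|\le2\theta\sqrt{|U|}/(1-\delta)$.

Let $y_j=(|\rho_j^\circ-h_j|-\theta)_+$. By (3), $y_j\le|h_j|$. From

$$0\le\phi_j(h_j\pm1)\le\phi_j(h_j)\mp(\rho_j^\circ-h_j)+\theta$$

we also get $y_j\le\phi_j(h_j)$. If $|h_j|\le1$, then $y_j^2\le\phi_j(h_j)$. If $|h_j|\ge2$, then $y_j^2\le h_j^2\le4\phi_j(h_j)$. So (10) gives $\|y\|\le\sqrt{2\delta}\|h\|$. At $\beta$ we have $\rho_U=\rho_U^\circ-h-(G-I)h$, and therefore

$$\|\rho_U\|\le\theta\sqrt{|U|}+(\sqrt{2\delta}+\delta)\|h\|.$$

Extend $b$ and $\zeta$ by zeros. Then $\rho_U=G(b-\beta)_U+\zeta_U$ and $\|\zeta_U\|\le2\nu\theta\sqrt{|U|}$. Hence $\|b-\beta\|\le K\theta\sqrt{s+2m}$.

Let $F$ be the set of false predictors in $\beta$, and put $v=\rho_F+\beta_F$. No backward step is available at $\beta$, so

$$|v_j|\ge\theta-1+|\beta_j|\ge\max\{\theta,|\beta_j|/2\}\qquad(j\in F).$$

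On the other hand, $v=X_F^TX_S(b-\beta)_S-(X_F^TX_F-I)\beta_F+\zeta_F$, which gives

$$\|v\|\le\tau K\theta\sqrt{s+2m}+2\delta\|v\|+2\nu\|v\|.$$

Since $\|v\|\ge\theta\sqrt m$, this contradicts (4).

So all iterates have at most $m$ false predictors. While $\lambda^t>0$ they satisfy $L(\beta^t)\le L(0)$. Hence they are bounded, and BLasso stops by Lemma 1(b).

Finally, (3) gives $z^T\rho_{S^c}\ge(\theta-1)\|z\|_1$. We also have

$$\|(I-P)X_{S^c}z\|^2=\|X_{S^c}z-X_SAz\|^2\ge(1-\delta)\|z\|^2.$$

Substituting both into (1) gives (5). ∎

PROOF. (Theorem 1 and Corollary 1)

Let $Q=[-\frac12,\frac12]^s$. For $c,v\in\mathbb R^s$ with $v\ne0$, and for $x>0$, let $B(c,v,x)$ be the set of $u\in\mathbb R^s/\mathbb Z^s$ such that

$$H(u-c-k)\in\{q\in Q:\ v^Tq\ge x\}\quad\text{for some }k\in\mathbb Z^s .$$

This set is the image on the torus of a compact set, so it is closed. Its measure is at most $\mathrm{vol}\{q\in Q:v^Tq\ge x\}/\det H$. A uniform variable on $[-\frac12,\frac12]$ has moment generating function at most $e^{t^2/24}$. Therefore

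$$\mathrm{meas}\,B(c,v,x)\le\exp(D-6x^2/\|v\|^2). \tag{11}$$

Apply Lemma 2 with $m=s$, $\tau=\delta$ and $\nu=1/10$. Here $K<2.7$, so $\tau K\sqrt3<0.47<0.6$ and (4) holds. At $\hat\beta(0)$ we have $\rho_S=H(b-Az-\hat\beta_S)\in Q$, and (5) gives $(Az)^T\rho_S\ge0.3\|z\|^2$. So if $z\ne0$, then $Az\ne0$ and

$$b\in B_z:=B(Az,Az,0.3\|z\|^2).$$

The vector $z$ has at most $s$ nonzero entries. Thus $\|Az\|\le\kappa_s\|z\|$, and also $\|Az\|\le\kappa_1\|z\|_1\le\kappa_1\|z\|^2$. By (11) and (6),

$$\mathrm{meas}\,B_z\le\exp\Big(D-\frac{0.27}{\kappa_1^2}-\frac{0.27\|z\|^2}{\kappa_s^2}\Big)\le p^{-2\|z\|^2}.$$

Only finitely many $B_z$ are nonempty, and by (9) their union has measure at most $6/p$.

If $z=0$, then $b-\hat\beta_S=\rho_S+(H^{-1}-I)\rho_S$. Each row $v$ of $H^{-1}-I$ has norm at most $10\delta/9$. For the nonzero rows, (11) shows that the sets $B(0,\pm v,\delta\sqrt{D+\log p})$ have total measure at most $2sp^{-4}\le2/p$. Let $B$ be the union of these sets and the $B_z$. This proves the theorem.

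For the corollary, each $\zeta_j$ is normal with variance at most $\sigma^2$, and each $b_i-\beta_i^*$ is normal with variance at most $\sigma^2/0.9$. Hence, with probability at least $1-2/p$,

$$\|\zeta\|_\infty\le\tfrac1{10},\qquad\|b-\beta_S^*\|_\infty\le\tfrac19. \tag{12}$$

Since $b-\beta_S^*$ is independent of $\beta^*$, the phases of $b$ are uniform. Now apply the theorem. ∎

PROOF. (Theorem 2)

In each design, a false predictor is $X_Sa_j$ plus a vector orthogonal to all other columns, scaled to give unit length. The phases of $b$ are uniform, and (12) holds with probability tending to one.

(a) and (c). Let $s$ be even, and let $0<r,\kappa\le1/20$ satisfy $\kappa r^2\sqrt s\ge8$. Let $H$ be block diagonal with blocks

$$H_2=\begin{pmatrix}1&-r\\-r&1\end{pmatrix}.$$

There is one false predictor, labelled $0$, with $a_0=\kappa\mathbf 1/\sqrt s$. Then $\delta\le r+\kappa$, $\kappa_1=\kappa_s=\kappa$ and $D\le r^2s$. Also $Ha_0$ has positive entries.

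Let $T$ be the square $[-\frac12,\frac12]^2$ with the corner $[-\frac12,-\frac12+r)^2$ removed. Every coset $H_2(u-\mathbb Z^2)$ meets the square, as one sees by minimizing $(u-k)^TH_2(u-k)$ over $k\in\mathbb Z^2$. Adding $H_2\mathbf 1=(1-r)\mathbf 1$ moves the corner into $T$, so every coset meets $T$. The area of $T$ is $\det H_2$, so $T$ is a fundamental domain up to a null set.

We can therefore choose $\bar\beta\in\mathbb Z^s$ so that the blocks of $H(b-\bar\beta)$ are independent and uniform on $T$. Each coordinate has mean $r^2/(2+2r)$. By Hoeffding's inequality, with probability at least $1-e^{-r^4s/20}$ the coordinates sum to at least $r^2s/4$. In that case

$$a_0^TH(b-\bar\beta)\ge2. \tag{13}$$

Assume (12) and (13). Since $\|b-\bar\beta\|_\infty<1$, we have $\bar\beta\ge0$. We claim that $\beta_S^t\le\bar\beta$ and $\beta_0^t\ge0$ as long as $\lambda^t>0$. This is a comparison argument of the "no passing" type (Middleton, 1992).

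Backward steps preserve the claim. A forward step with $\lambda^{t+1}>0$ moves a coordinate with $|\rho_j|>1/2$ in the direction of $\rho_j$. Suppose that the claim holds at $\beta$.

- If $\beta_i=\bar\beta_i$, then (1) gives $\rho_i=(H(b-\bar\beta))_i+(H(\bar\beta-\beta_S))_i-(Ha_0)_i\beta_0\le1/2$. So $\beta_i$ does not increase.
- If $\beta_0=0$, then (1) and (13) give $\rho_0=a_0^TH(b-\beta_S)+\zeta_0\ge1.9$. So $\beta_0$ does not decrease.

This proves the claim.

Now suppose that $\hat\beta(\lambda)$ has the right signs. If $\theta\le3/2$, then $\rho_0\ge1.9>\theta$. If $\theta>3/2$, then $\rho_i>\theta/3$ on $S$, so $\rho_0\ge\kappa\sqrt s\,\theta/3-0.1>\theta$. Both cases contradict (3). For (a), take $r=1/20$ and $\kappa=3200/\sqrt s$. For (c), take $r=\kappa=2s^{-1/6}$. In both cases $r^4s\to\infty$.

(b) Let $H=I$ and $k\ge900$. Divide $S$ into $9^k$ blocks of size $k$. Each block has one false predictor, with $a_j$ equal to $3/k$ on the block and zero elsewhere. Then $\delta=\kappa_s=3/\sqrt k$ and $p=9^k(k+1)$, so $\kappa_s^2\log p\le20$.

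With probability at least $1-8\exp(-(9/8)^k)$, each of the eight arcs $[i/8,(i+1)/8)$ contains all the phases of some block. For every $\theta$, one of these arcs lies in $(\theta-\frac14,\theta]$ modulo $1$. If $\hat\beta(\lambda)$ has the right signs, then $\rho_i=e_\theta(b_i)$ on $S$. So $\rho_i>\theta/2$ on a whole block. The false predictor of that block has $\rho_j>3\theta/2-0.1>\theta$, which contradicts (3). ∎

PROOF. (Lemma 3)

When $\theta$ passes a number $t>1/2$ congruent to $u$, the value $e_\theta(u)^2$ jumps up by $2t-1$. Between these jumps it is constant. So $f_\pi$ is nondecreasing and right continuous, and $df_\pi(\theta)=(2\theta-1)\,d\pi(\theta)$, with $\pi$ extended periodically. For uniform $\pi$,

$$f_\pi(\theta)=(\theta-\tfrac12)^2+\tfrac1{12}=\tfrac14\theta^2+\tfrac34(\theta-\tfrac23)^2,$$

which proves the first statement.

Put $a=c^*/2$, so that $\frac12\log\frac{2a+1}{2a-1}=2a+\frac23$. Let $q(t)=2t/(2t-1)$. Direct integration gives

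$$\int_a^{a+1}q(t)\,dt=2a+\tfrac53,\qquad\int_a^{a+1}(t-1)^2q(t)\,dt=a^2.$$

Hence $R^*q$ is the density on $(a,a+1]$ of a probability measure $\pi^*$, and $f_{\pi^*}(a)=R^*a^2$. The derivative of $f_{\pi^*}$ equals $2R^*\theta$ on $(a,a+1)$. Since $q$ decreases, the derivative is at least $2R^*\theta$ to the right of this interval and at most $2R^*\theta$ to its left. So $f_{\pi^*}(\theta)\ge R^*\theta^2$, with equality on $[a,a+1]$. Thus $R(\pi^*)=R^*$.

The function $W(\theta)=(\theta^2-a^2)/(2\theta-1)$ increases from $0$ to $1$ on $[a,a+1]$. For $t\in(a,a+1]$,

$$\int_a^{a+1} e_\theta(t)^2\,dW(\theta)=(t-1)^2W(t)+t^2(1-W(t))=a^2.$$

So $\int f_\pi\,dW=a^2$ for every $\pi$. Therefore

$$R(\pi)\int\theta^2\,dW\le\int f_\pi\,dW=\int f_{\pi^*}\,dW=R^*\int\theta^2\,dW,$$

and $R(\pi)\le R^*$. ∎

**Preliminaries on random predictors.** "With high probability" means with probability tending to one. Write a random predictor as $X_j=g_j/\|g_j\|$ with $g_j$ standard normal. Since $n/\log p\to\infty$, we have $\max_j|\|g_j\|^2/n-1|\to0$ in probability. By (8), $\|\zeta\|_\infty$ and $\|X^Tw\|_\infty$ also tend to zero in probability. For a unit vector $u$ and large $p$,

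$$E\exp(tX_j^Tu)\le e^{t^2/(2n)}, \tag{14}$$

$$\Pr\big(\sqrt n\,X_j^Tu>\sqrt{2(1-\eta)\log p}\big)\ge p^{-1+\eta/2}. \tag{15}$$

Inequality (14) follows by comparing even moments with those of a normal variable. Inequality (15) follows from the normal tail and the bound $\Pr(\|g_j\|^2>(1+\eta/4)n)=o(1/p)$.

We first check the Lasso threshold quoted in Section 5. Let $\omega=\mathrm{sign}(\beta_S^*)$ and $q=X_SH^{-1}\omega$. In both models, $\|q\|^2\ge s^2/\|X_S\omega\|^2=(1+o_P(1))s$. Given $X_S$ and $w$, the events $\{X_j^Tq>1,\ \zeta_j\ge0\}$ for $j\notin S$ are independent. If $n\le2(1-\eta)s\log p$, then each has probability at least $\frac12p^{-1+\eta/4}$, by symmetry and by (15) with $\eta/2$. So with high probability one of them occurs, and (2) fails for all $\lambda>0$.

**Lemma 4.** *In either model of Section 5, suppose that $n\ge2(1+\eta)s\log(p/s)$. For every sufficiently small fixed $\delta>0$, the hypotheses of Lemma 2 hold with high probability, with $\nu=\delta$, $m=\lfloor\delta^2s/25\rfloor$ and a suitable $\tau$.*

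PROOF. For an $N\times k$ standard normal matrix, the largest singular value exceeds $\sqrt N+\sqrt k+t$ with probability at most $e^{-t^2/2}$. For $N\ge k$, the same bound holds for the event that the smallest is below $\sqrt N-\sqrt k-t$ (Davidson and Szarek, 2001, Theorem II.13). Since $s/n\to0$, this gives $\|H-I\|\to0$ in probability.

For $k\in\{m,2m\}$, take $t^2=2k(\log(ep/m)+1)$. Apply the bounds to $g_F$ and to $H^{-1/2}X_S^Tg_F$, for all $F\subset S^c$ of size $k$. The total failure probability is $O(e^{-m})$. We have

$$\sqrt s+\sqrt k+t=(1+o(1))\sqrt{2k\log(p/s)}.$$

Put $\mu=\delta^2/25$. The case $k=m$ gives $\tau^2=(\mu+o(1))/(1+\eta)$. The case $k=2m$ gives

$$\|X_U^TX_U-I\|\le3\sqrt{2\mu}+2\mu+o(1)\le\delta .$$

Condition (4) becomes $K\sqrt{(1+2\mu)/(1+\eta)}+o(1)<1-4\delta$. It holds for small $\delta$, because $K\to1$ as $\delta\to0$. ∎

In the last two proofs we change the signs of the true predictors so that $\beta^*_S>0$.

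PROOF. (Theorem 3)

Let $u\in[0,1)$ be the fractional part of the common coefficient. If $u\le1/\sqrt2$, take $\theta=u+\frac12$. Otherwise take $\theta=\frac12$. Put $x=e_\theta(u)$ and $d=\min\{\theta-x,\ x-\theta+1\}$. The pair $(x,d)$ is $(u,\frac12)$ in the first case and $(u-1,u-\frac12)$ in the second. In both cases,

$$d\ge\tfrac15,\qquad|x|\le\sqrt2\,d,\qquad|x|\le0.6\,\theta .$$

Let $E=X^TX-I$ and $N=xE\mathbf 1_S$. Choose $c\in(0,\frac15)$ with $(1+\eta)(1-c)^2>1+c$. Put $\Lambda=\max\{\log s,\log(p/s)\}\ge\frac12\log p$. We have $N_j=xX_j^T\sum_{i\in S\setminus\{j\}}X_i$, where the sum is independent of $X_j$ and has squared norm at most $s\|H\|$. So for $x\ne0$, (14) gives

$$\Pr\big(|N_j|>t,\ \|H\|\le1+c\big)\le2\exp\Big(-\frac{(1+\eta)\Lambda t^2}{(1+c)x^2}\Big).$$

If $x=0$, then $N=0$. Use $t=0.9\theta$ with a union bound, and $t=(1-c)d$ with Markov's inequality. With high probability,

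$$\|N\|_\infty\le0.9\theta,\qquad V:=\{j\in S:|N_j|>(1-c)d\}\ \text{ has size }o(\sqrt s).$$

By (14), with high probability every entry of $E$ is also at most $3\sqrt{(\log p)/n}\le3/\sqrt s$ in absolute value.

Put $\gamma=c/6$, and apply Lemmas 4 and 2 with $\delta\le\gamma/2$. The vector $h=\hat\beta(\lambda)-\beta^*+x\mathbf 1_S$ has integer entries, and

$$\rho=x\mathbf 1_S-h+N-Eh+X^Tw. \tag{16}$$

Consider $j$ with $h_j\neq0$. If $j\in S$ and $h_j<0$, use $\rho_j\le\theta$. In all other cases $\hat\beta_j$ has the sign of $h_j$, and we use $\mathrm{sign}(h_j)\rho_j>\theta-1$. From (16) we obtain

$$|N_j-(Eh)_j|\ \ge\ |h_j|-1-o(1)+\begin{cases}d,&j\in S,\\ \theta,&j\notin S.\end{cases}$$

Consequently, for large $p$,

$$|(Eh)_j|\ge\gamma|h_j|-\theta\,1\{j\in V\}\qquad\text{whenever }h_j\ne0. \tag{17}$$

Taking norms over the support of $h$ gives $\gamma\|h\|\le\delta\|h\|+\theta\sqrt{|V|}$. So $\|h\|_1\le\|h\|^2=o(\sqrt s)$, and hence $\|Eh\|_\infty=o(1)$. Now (17) shows that $h_j=0$ for every false $j$. For $j\in S$, (16) gives $\beta_j^*-\hat\beta_j=x-h_j\le2\theta+o(1)<5$, so $\hat\beta_j>0$. ∎

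PROOF. (Theorem 4)

The vector $b$ is independent of the false predictors and of $\zeta$. We condition on $b$, and may assume that $\|b-\beta_S^*\|_\infty\to0$. The empirical distribution of the phases of $b$ then converges to $\pi$. Write

$$R=R(\pi),\qquad x(\theta)=(e_\theta(b_i))_{i\in S},\qquad f_s(\theta)=\|x(\theta)\|^2/s.$$

The function $f_s$ is nondecreasing. It converges to $f_\pi$ at $\theta=1/2$, and at every $\theta$ that is not an atom of $\pi$. For $\theta\ge3$, both $f_s(\theta)/\theta^2$ and $f_\pi(\theta)/\theta^2$ are at least $4/9$, which exceeds $R$ by Lemma 3.

(a) *Choice of $\lambda$.* Since $f_\pi$ is right continuous and $f_s$ is monotone, there is a fixed interval $J\subset(\frac12,3)$ with $0<|J|<1$ on which $f_s(\theta)\le(R+\eta/2)\theta^2$ for all large $s$.

Let $d_i$ be the distance from $b_i-\theta$ to $\mathbb Z$, and put $M=7/|J|$. Consider the phases $\theta$ for which $\#\{i:d_i\le t\}>Mst$ for some $t>0$. By the Hardy–Littlewood maximal inequality for measures, they form a set of measure at most $6/M<|J|$. Fix $\theta\in J$ outside this set. After relabelling $S$ as $\{1,\dots,s\}$ in order of increasing $d_i$,

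$$d_i\ge i/(Ms)\qquad(1\le i\le s). \tag{18}$$

Write $x=x(\theta)$. Choose $\gamma\in(0,\frac14)$ with $(1-2\gamma)^2(R+\eta)>R+\eta/2$. Since $\theta-\gamma\ge(1-2\gamma)\theta$, (14) and a union bound give, with high probability,

$$\|A^Tx\|_\infty\le\theta-\gamma. \tag{19}$$

*Consequences of a false predictor.* Apply Lemmas 4 and 2 with a small $\delta\le\gamma/4$, to be fixed below. Suppose that $z=\hat\beta(\lambda)_{S^c}\ne0$. Put $v=Az$ and $k=\|z\|^2$. By (5) and (3), $0.3k\le v^T\rho_S\le3\delta\sqrt{ks}$. Hence

$$k\le100\delta^2s. \tag{20}$$

We have $\rho_i=b_i-\hat\beta_i-v_i$ on $S$. Let $I=\{i:|v_i|\ge d_i\}$. For $i\notin I$ we have $\hat\beta_i\ge b_i-\frac12-3>0$, so $\rho_i\in(\theta-1,\theta]$. The number $x_i-v_i$ lies in the same interval and is congruent to $\rho_i$, so $\rho_i=x_i-v_i$. For $i\in I$ we have $|\rho_i-x_i|\le6$. Thus $v^T\rho_S\le v^Tx+6\|v_I\|_1$. With (5) and (19), this gives

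$$6\|v_I\|_1\ge(1-\delta)k-(1+\delta-\gamma)\|z\|_1\ge(\gamma-2\delta)k\ge\gamma k/2 .$$

In particular, $I$ is not empty. Let $\omega$ equal $\mathrm{sign}(v_i)$ on $I$ and zero elsewhere. Put $N=\sum_{i\in I}i$, so that $|I|\le\sqrt{2N}$. Using (18) as well, we get

$$\omega^TAz\ge\max\{\alpha,\alpha'\},\qquad\alpha=\gamma k/12,\quad\alpha'=N/(Ms). \tag{21}$$

*Union bound.* For fixed $z$ and $\omega$, (14) shows that (21) has probability at most $e^{-\psi}$, where

$$\psi=\frac{n\max\{\alpha,\alpha'\}^2}{2k\sqrt{2N}}.$$

The squared maximum is at least $\alpha\alpha'$, and also at least $\alpha^{3/2}(\alpha')^{1/2}$. Hence

$$\psi\ge c\,(n/s)\max\{\sqrt N,\sqrt{sk}\},$$

where $c>0$ depends only on $\gamma$ and $M$. We have $n/s\ge2\eta\log p$, and $\sqrt{sk}\ge k/(10\delta)$ by (20). Fix $\delta\le c\eta/20$. For large $p$ we then have $\psi\ge2k\log p+4\sqrt N$.

For any $y>0$, the number of $\omega\in\{0,\pm1\}^s$ with a given $N$ is at most

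$$e^{yN}\prod_{i\ge1}(1+2e^{-iy})\le e^{yN+2/y}.$$

Taking $y=\sqrt{2/N}$ gives $e^{2\sqrt{2N}}$. By (9), the probability that some pair $(z,\omega)$ satisfies (20) and (21) is at most

$$\frac6p\sum_{N\ge1}e^{(2\sqrt2-4)\sqrt N}\to0.$$

So $z=0$ with high probability. Then $v=0$, the set $I$ is empty, and $\hat\beta_i>0$ for all $i\in S$.

(b) We may assume $R>\eta$. By the monotonicity and convergence of $f_s$,

$$\inf_{\theta\ge1/2}f_s(\theta)/\theta^2\ge R-o(1).$$

If $\hat\beta(\lambda)$ has the right signs, then $\rho_S=x(\theta)$. By (1) and (3), the unit vector $u=x(\theta)/\|x(\theta)\|$ satisfies

$$\|A^Tu\|_\infty\le(1+o(1))/\sqrt{Rs}. \tag{22}$$

For $\theta\le p$, the vector $x(\theta)$ takes at most $sp+1$ values. For $\theta>p$, we have $\|u-\mathbf 1/\sqrt s\|\le2/p$. Since $\|a_j\|\le1$, inequality (22) then holds for $\mathbf 1/\sqrt s$ as well.

So (22) holds for one of at most $sp+2$ unit vectors that do not depend on the false predictors. Since $R<1/2$, the assumption on $n$ and (22) imply $\sqrt n\|A^Tu\|_\infty\le\sqrt{2(1-\eta)\log p}$ for large $p$. By (15), this has probability at most

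$$(sp+2)\exp\big(-(p-s)p^{-1+\eta/2}\big)\to0. \qquad∎$$
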